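# Differential Privacy Alone Guarantees Saddle Avoidance in Decentralized Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy noise is known to help decentralized gradient descent avoid saddle points, but existing proofs rely on the distribution of that noise. We ask whether the effect follows from privacy itself, and prove that it does. Let the gradients be perturbed by any data-independent random process, with no assumption on independence, means, moments, or densities. Suppose that the exchanged messages are $(\epsilon,\delta)$-differentially private for one sample, over the class of smooth losses. Then, with probability at least $1-\delta-\mu$, the iterates leave every point of curvature $-\gamma$ within $O((\epsilon+\log(1/\mu))/(\lambda\gamma))$ steps of size $\lambda$, up to a logarithm of the problem size. The dependence on $\epsilon$, $\delta$, and $\mu$ is optimal. Consequently, every private noise that is accurate on a single quadratic finds second-order stationary points of all objectives in the class. We use this freedom to optimize the noise. For $m$ agents with $n$ samples each in dimension $d$, an autoregressive noise attains accuracy $\tilde O((\sqrt d/(mn\epsilon))^{2/3})$ without a server, and we prove a matching lower bound over all noise laws.

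## 1. Introduction

Sensor networks and collaborative learning systems often have to fit one model to data that cannot be pooled. For $m$ agents, the task is

$$\min_{\theta\in\mathbb R^d}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\tag{1}$$

where only agent $i$ knows $f_i$.

When $F$ is nonconvex, a small gradient may indicate nothing better than a saddle point. Random perturbations resolve this difficulty in both centralized [2–5] and decentralized [6, 7] gradient methods. These results impose distributional conditions, typically that the perturbation is conditionally centered and is spread out along directions of negative curvature. Wang and Başar [1] observed that the independent Gaussian noise which agents add for differential privacy can serve this purpose.

Many recent privacy mechanisms do not use independent noise. They correlate it over time [8, 9] or across agents [10, 11], so that most of it cancels. Cancellation can undo the perturbation that would have started an escape, and Sec. 6 gives an example in which it does. The known private second-order guarantees are proved separately for each mechanism. With a trusted curator, independent noise gives accuracy $(\sqrt d/(mn\epsilon))^{1/2}$ [12]. Gradient differences improve the exponent to $2/3$ for first-order [13, 14] and second-order [15] stationarity. Population guarantees appear in [16] and, for distributed learning with a server, in [17]. The recent serverless method in [18] has a first-order guarantee.

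In this paper, we ask whether the saddle avoidance in [1] is owed to the Gaussian distribution or to privacy. A positive answer for privacy is not immediate. Escape arguments perturb the gradient at one chosen iteration, whereas a data sample affects all iterations, and its earlier effects can cancel its later ones. Our main observation is that one sample can act as a random number generator. On an auxiliary data set, a suitably chosen random loss adds a fresh independent vector to the gradient at every iteration. A private noise must hide these vectors, and this constrains its behavior on every other data set.

The main contributions are as follows: 1) We prove that every private noise is indistinguishable from itself plus a small white noise (Theorem 1). Hence it escapes all strict saddles (Theorem 2), with optimal dependence on the privacy parameters (Theorem 6). To our knowledge, this is the first escape guarantee whose only requirement on the noise law is privacy; 2) We reduce the second-order analysis of any private noise to a test on one quadratic function (Theorem 3); 3) We determine, up to logarithms, the best accuracy a private noise can have in this test (Theorems 4 and 5). The resulting algorithm attains the trusted-curator rate of [15] on every connected network, which appears to be new.

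Sec. 2 formulates the problem and Sec. 3 describes the algorithm. Sec. 4 derives saddle avoidance and convergence from privacy. Sec. 5 constructs the optimal noise. Sec. 6 gives examples showing sharpness, and Sec. 7 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $e_1$ is the first coordinate vector of $\mathbb R^d$, and $J=\mathbf 1\mathbf 1^T/m$. For a stacked vector $x=(x_1,\dots,x_m)\in\mathbb R^{md}$, we write $\bar x=\frac1m\sum_ix_i$, $\|x\|_{\rm av}=\frac1m\sum_i\|x_i\|$, and $\|x\|_{\max}=\max_i\|x_i\|$. An $m\times m$ matrix acts on stacked vectors blockwise. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides logarithms.

## 2. Problem Formulation

### 2.1 Objective functions

Each agent holds $n$ samples. We identify a sample with its loss, so that $f_i=\frac1n\sum_{j=1}^n\ell_{i,j}$. A data set is an array $D=(\ell_{i,j})$.

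**Assumption 1.** The admissible losses form the class $\mathcal C$ of all twice differentiable $\ell:\mathbb R^d\to\mathbb R$ with a $\rho$-Lipschitz Hessian and

$$\ell(0)-\inf\ell\le B,\qquad \|\nabla\ell\|\le G,\qquad\|\nabla^2\ell\|\le\nu .$$

Conditions of this kind are standard in private nonconvex optimization [12, 15, 16].

### 2.2 Interaction topology

**Assumption 2.** The weight matrix $W=\{w_{ij}\}$ is symmetric and doubly stochastic, and $\eta=\|W-J\|<1$.

We measure mixing by

$$\Theta=\sum_{t\ge1}\vartheta_t,\qquad \vartheta_t=\max_i\sum_j|(W^t-J)_{ij}| .$$

By symmetry, $\vartheta_t$ bounds the operator norm of $W^t-J$ for both $\|\cdot\|_{\rm av}$ and $\|\cdot\|_{\max}$. Since $\vartheta_t\le\min\{2,\sqrt m\,\eta^t\}$, we have $\Theta=O(\log(2m)/(1-\eta))$. Exact averaging by a server has $\Theta=0$.

If $u^0=0$ and $u^{k+1}=W(u^k-\lambda b^k)$, then

$$u^k-\mathbf 1\otimes\bar u^k=-\lambda\sum_{t=1}^k(W^t-J)b^{k-t}.\tag{2}$$

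### 2.3 Privacy preservation

We consider an eavesdropper who knows the algorithm and records all messages. Let $Y_D$ be its view on the data set $D$.

**Definition 1.** The view is $(\epsilon,\delta)$-differentially private if, for all data sets $D,D'$ that differ in one loss and all measurable $S$,

$${\rm Prob}(Y_D\in S)\le e^\epsilon\,{\rm Prob}(Y_{D'}\in S)+\delta.\tag{3}$$

Note that (3) concerns all iterations together and all losses in $\mathcal C$.

## 3. The Decentralized Optimization Algorithm with General Noise

We study the algorithm of [1] in its constant-stepsize phase, with an arbitrary noise in place of the Gaussian one.

---

**Algorithm 1: Decentralized gradient descent with general noise**

Parameters: $W$, $\lambda>0$, $K$, and the law of $N=(N^0,\dots,N^{K-1})$. Set $x_i^0=0$.

For $k=0,\dots,K-1$:

(a) Agent $j$ evaluates $g_j^k=\nabla f_j(x_j^k)$ and broadcasts $x_j^k-\lambda(g_j^k+N_j^k)$.

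(b) Agent $i$ forms $x_i^{k+1}$ by averaging the broadcasts with the weights $w_{ij}$.

---

In stacked form,

$$x^{k+1}=W\big(x^k-\lambda(g^k+N^k)\big).$$

The broadcasts and the noisy gradients determine each other. We therefore take $Y_D=(Y^k)_{k<K}$ with $Y^k=g^k+N^k$, and call the noise *$(\epsilon,\delta)$-private* if (3) holds.

**Assumption 3.** The law of $N$ does not depend on the data set.

The noise may be biased, heavy-tailed, and arbitrarily correlated across iterations, agents, and coordinates. Assumptions 1–3 are in force throughout.

We measure the size of a noise sequence by running the algorithm on $f_i(\theta)=\frac\nu2\|\theta\|^2$.

**Definition 2.** Let $z^0=0$ and $z^{k+1}=W((1-\lambda\nu)z^k-\lambda N^k)$. A noise sequence is *$\alpha$-accurate* if $\nu\|z^k\|_{\max}\le\alpha$ for all $k\le K$.

## 4. Convergence Analysis

We first extract white noise from privacy (Sec. 4.1). We then prove saddle avoidance (Sec. 4.2) and second-order convergence (Sec. 4.3). Fix $\mu\in(0,1)$ and put

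$$c_0=\min\{1,\lambda,B,G,\nu,\rho\},\qquad \iota=\epsilon+\log\frac{3mndK}{\mu c_0}\ge1 .$$

### 4.1 Private noise hides white noise

**Theorem 1.** *Let $N$ be $(\epsilon,\delta)$-private. There is $s\ge e^{-C\iota}$ with the following property. Let $\xi_1^0,\dots,\xi_1^{K-1}$ be uniform on the ball of radius $s$, independent of each other and of $N$, and let $\xi_i^k=0$ for $i\ne1$. Then every measurable set $\mathcal A$ of noise sequences satisfies*

$${\rm Prob}(N\in \mathcal A)\le e^\epsilon\,{\rm Prob}(N+\xi\in \mathcal A)+\delta+\mu/2.$$

Proof: Put $\beta=\mu e^{-\epsilon}/8$ and $b=\beta/(2dmK)$.

*Step 1: losses with prescribed gradients.* Let $\chi$ be a product of smooth one-dimensional cutoffs, compactly supported in $(0,1)^d$ and equal to one on $[b,1-b]^d$. We can choose it so that its partial derivatives of order $j\le3$ are at most $Cb^{-j}$.

Given a width $\omega\in(0,1]$, an offset $o\in[0,1)^d$, and vectors $(u_a)_{a\in\mathbb Z^d}$, define

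$$h(\theta)=\omega\langle u_a,t\rangle\chi(t),\qquad\text{where }\ \theta/\omega+o=a+t,\quad a\in\mathbb Z^d,\ t\in[0,1)^d .$$

We say that $\theta$ lies in cell $a$, and in the *core* of that cell if $t\in[b,1-b]^d$. The function $h$ is smooth, and $\nabla h=u_a$ on the core of cell $a$. If $o$ is uniform, a point independent of $o$ misses the cores with probability at most $2bd$.

The function $h$ and its first three derivatives have norm at most $Cd^2b^{-3}\omega^{-2}\sup_a\|u_a\|$. Set $U=c\,c_0b^3/d^2$ with $c\le1$ small. If $\sup_a\|u_a\|\le U\omega^2$, these norms are at most $c_0/4$. One such function, or a sum of two, then belongs to $\mathcal C$.

*Step 2: two random adjacent data sets.* Draw two functions of this form, independently of each other and of $N$, with uniform offsets:

- $h_0$ has width $1$, and all its vectors equal one random vector $\zeta$, uniform on the segment from $0$ to $Ue_1$.
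- $h_1$ has width $\omega=\beta c_0U/K^2$, and its vectors are independent and uniform on the ball of radius $U\omega^2$.

Let all losses in $D_0$ equal $h_0$. Obtain $D_1$ by replacing one loss of agent 1 with $h_0+h_1$. Set $s=U\omega^2/n$, which is at least $e^{-C\iota}$.

*Step 3: an ideal run.* Take $\xi$ independent of $N$, $\zeta$, and the offsets. Define $\hat x^0=0$ and

$$\hat x^{k+1}=W\big(\hat x^k-\lambda(\mathbf 1\otimes\zeta+N^k+\xi^k)\big).$$

Consider the following events, with $k$ ranging over $0,\dots,K-1$:

(i) all $\hat x_i^k$ lie in cores of $h_0$;

(ii) all $\hat x_1^k$ lie in cores of $h_1$;

(iii) the points $\hat x_1^k$ lie in distinct cells of $h_1$.

The ideal run does not depend on the offsets, so (i) and (ii) each fail with probability at most $2bdmK=\beta$. For $l<k$, the difference $\hat x_1^k-\hat x_1^l$ equals $-\lambda(k-l)\zeta$ plus a term independent of $\zeta$. Its first coordinate therefore lies in $[-\omega,\omega]$ with probability at most $2\omega/(\lambda U)$. Hence (iii) fails with probability at most $K^2\omega/(\lambda U)\le\beta$.

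*Step 4: coupling.* Generate the vectors of $h_1$ as they are needed. If $\hat x_1^k$ is the first visit to cell $a$, set $u_a=n\xi_1^k$. Fill the unvisited cells with independent draws.

Given $N$, $\zeta$, and the offsets, the cell visited at time $k$ depends only on $\xi^0,\dots,\xi^{k-1}$. Each new cell thus receives a fresh uniform vector. So the array $(u_a)$ has the law required in Step 2 and is independent of $N$, $\zeta$, and the offsets.

On (i)–(iii), induction on $k$ shows that the run on $D_1$ equals the ideal run. Writing $\zeta$ also for the constant sequence $\mathbf 1\otimes\zeta$, we get $Y_{D_1}-\zeta=N+\xi$ with probability at least $1-3\beta$. The same argument with $\xi=0$ needs only (i), and gives $Y_{D_0}-\zeta=N$ with probability at least $1-\beta$.

The parameters of $h_0,h_1$ are independent of $N$, so we may apply (3) conditionally on them. This yields

$$\begin{aligned}{\rm Prob}(N\in \mathcal A)&\le{\rm Prob}(Y_{D_0}-\zeta\in \mathcal A)+\beta\\&\le e^\epsilon\,{\rm Prob}(Y_{D_1}-\zeta\in \mathcal A)+\delta+\beta\\&\le e^\epsilon\,{\rm Prob}(N+\xi\in \mathcal A)+\delta+4e^\epsilon\beta ,\end{aligned}$$

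and $4e^\epsilon\beta=\mu/2$. ∎

**Remark 1.** The conclusion involves only the law of $N$, so it can be used on data sets unrelated to $D_0$ and $D_1$. It supplies fresh noise at all $K$ iterations while paying $(\epsilon,\delta)$ once.

### 4.2 Avoidance of saddle points and local maxima

**Definition 3.** Given $\gamma\in(0,\nu]$ and an integer $T\ge1$, put $r=1/(6\rho\lambda T)$. A run *stalls at* $k\le K-T$ if $\nabla^2F(\bar x^k)$ has an eigenvalue at most $-\gamma$ and

$$\|x^l-\mathbf 1\otimes\bar x^k\|_{\rm av}\le r\qquad\text{for }k<l\le k+T .$$

We use the stepsize condition

$$\lambda\nu\le1,\qquad12\lambda\nu\Theta(1+\lambda\nu T)\le1.\tag{4}$$

The next lemma adapts the coupling argument of Jin et al. [4] to a perturbation at a single agent. It is deterministic.

**Lemma 1.** *Assume (4). Consider two runs on one data set whose noise sequences differ only in $N_1^k$, by $tv$. Here $t\in\mathbb R$, and $v$ is a unit eigenvector for the smallest eigenvalue of $H=\nabla^2F(\bar x^k)$. If both runs stall at $k$, then*

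$$|t|\le t_0:=\frac{4mr}{\lambda(1+\lambda\gamma)^{T-1}} .$$

Proof: The runs agree up to time $k$. Let $\Delta^j$ be their difference at time $k+j$, and write $\tilde\Delta^j=\Delta^j-\mathbf 1\otimes\bar\Delta^j$. Let $\hat v=(v,0,\dots,0)$. With a suitable ordering of the runs,

$$\Delta^1=\lambda tW\hat v,\qquad\Delta^{j+1}=W(\Delta^j-\lambda \mathcal H^j\Delta^j).$$

Here $\mathcal H^j$ is block diagonal, and its $i$th block is the average of $\nabla^2f_i$ over the segment joining the two states of agent $i$. Each block has norm at most $\nu$. Since both runs stall, the mean of the blocks is within $\rho r$ of $H$. Therefore $\bar\Delta^1=(\lambda t/m)v$ and

$$\bar\Delta^{j+1}=(I-\lambda H)\bar\Delta^j+\lambda e^j,\qquad\|e^j\|\le\rho r\|\bar\Delta^j\|+\nu\|\tilde\Delta^j\|_{\rm av},\tag{5}$$

$$\tilde\Delta^j=\lambda t(W^j-J)\hat v-\lambda\sum_{l=1}^{j-1}(W^{j-l}-J)\mathcal H^l\Delta^l.\tag{6}$$

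Let $a=\|I-\lambda H\|$. Since $\lambda\nu\le1$, we have $(I-\lambda H)v=av$ and $a\ge1+\lambda\gamma$. Define

$$P=\max_{1\le j\le T}a^{1-j}\|\bar\Delta^j\|,\qquad Q=\sum_{j=1}^Ta^{1-j}\|\tilde\Delta^j\|_{\rm av}.$$

Note that $\|\lambda t\hat v\|_{\rm av}=\|\bar\Delta^1\|\le P$. Summing (6) with the weights $a^{1-j}$ gives $Q\le\Theta\big(P+\lambda\nu(TP+Q)\big)$. By (4), it follows that $Q\le2\Theta(1+\lambda\nu T)P$. Unrolling (5) then gives, for $j\le T$,

$$\|a^{1-j}\bar\Delta^j-\bar\Delta^1\|\le\lambda\rho rTP+\lambda\nu Q\le P/6+P/6 .$$

Hence $P\le\frac32\|\bar\Delta^1\|$ and $\|\bar\Delta^T\|\ge\frac12a^{T-1}\lambda|t|/m$. Stalling also implies $\|\bar\Delta^T\|\le2r$, which proves the claim. ∎

**Theorem 2.** *There is an absolute constant $C_1\ge1$ such that the following holds. Let the noise be $(\epsilon,\delta)$-private, let $T\ge C_1\iota/(\lambda\gamma)$, and assume (4). Then on every data set, with probability at least $1-\delta-\mu$, Algorithm 1 stalls at no iteration.*

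Proof: Fix the data set, and let $\mathcal A$ be the closed set of noise sequences that cause a stall. Consider the run driven by $N+\xi$, with $\xi$ as in Theorem 1.

Fix $k$, and condition on $N$ and on all $\xi^l$ with $l\ne k$. This fixes $\bar x^k$, so we can fix $v$ as in Lemma 1. By that lemma, the values of $\xi_1^k$ that cause a stall at $k$ meet each line parallel to $v$ in a set of diameter at most $t_0$.

Let $V_d$ be the volume of the unit ball. An inscribed double cone shows that $V_{d-1}/V_d\le d/2$. By Fubini's theorem, a stall at $k$ has probability at most $t_0V_{d-1}/(sV_d)\le dt_0/s$.

Since $\lambda\gamma\le1$, we have $(1+\lambda\gamma)^{T-1}\ge\frac12e^{\lambda\gamma T/2}$. Also $r/\lambda\le c_0^{-3}$ and $1/s\le e^{C\iota}$. For large $C_1$, a union bound gives

$${\rm Prob}(N+\xi\in \mathcal A)\le Kdt_0/s\le e^{(C-C_1/2)\iota}\le\mu e^{-\epsilon}/2 .$$

Theorem 1 completes the proof. ∎

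**Remark 2.** For the smallest admissible $T$, the escape radius $r$ has order $\gamma/(\rho\iota)$. Condition (4) then holds if $\lambda\nu\le1$ and $\lambda\nu^2\Theta\iota\le c\gamma$. The dimension enters only through a logarithm, and the saddles need not be isolated.

### 4.3 Convergence to second-order stationary points

For a target accuracy $\alpha>0$, we require

$$\alpha\le\min\{G,(\rho B^2)^{1/3}\},\qquad\lambda\nu\le1,\qquad\lambda\nu\Theta\le\min\Big\{\frac\alpha G,\frac{\sqrt{\rho\alpha}}\nu\Big\},\qquad\lambda K\ge\frac B{\alpha^2}.\tag{7}$$

**Lemma 2.** *Assume (7), and let the noise sequence be $\alpha$-accurate. Then $y^k=\bar x^k-\bar z^k$ satisfies*

$$y^{k+1}=y^k-\lambda(\bar g^k-\nu\bar z^k),\qquad\|x_i^k-y^k\|\le\frac{3\alpha}\nu,\qquad\frac1K\sum_{k<K}\|\nabla F(y^k)\|^2\le18\alpha^2 .$$

Proof: The noise cancels in $u^k=x^k-z^k$, which obeys $u^{k+1}=W(u^k-\lambda(g^k-\nu z^k))$. Averaging gives the first claim. By (2), $\|u_i^k-y^k\|\le\lambda\Theta(G+\alpha)\le2\alpha/\nu$, which gives the second. Consequently,

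$$y^{k+1}=y^k-\lambda(\nabla F(y^k)+e^k),\qquad\|e^k\|\le4\alpha.\tag{8}$$

Smoothness and $\lambda\nu\le1$ imply $F(y^{k+1})\le F(y^k)-\frac\lambda2\|\nabla F(y^k)\|^2+\frac\lambda2\|e^k\|^2$. Summing and using $F(0)-\inf F\le B$ gives the third claim. ∎

**Theorem 3.** *Assume (7). Let the noise be $(\epsilon,\delta)$-private, and $\alpha$-accurate with probability at least $1-\mu'$. Then on every data set, with probability at least $1-\delta-\mu-\mu'$, at least $90\%$ of the iterations $k<K$ satisfy*

$$\|\nabla F(x_i^k)\|\le23\alpha,\qquad\nabla^2F(x_i^k)\succeq-C\iota\sqrt{\rho\alpha}\,I\qquad\text{for all }i .$$

Proof: We work on the event that the noise is $\alpha$-accurate. By Lemma 2, at most $K/20$ iterations have $\|\nabla F(y^k)\|>20\alpha$. All other iterations satisfy the gradient bound.

Set $\gamma=120C_1\iota\sqrt{\rho\alpha}$. If $\gamma>\nu$, the Hessian bound is automatic. Otherwise take $T=\lceil C_1\iota/(\lambda\gamma)\rceil$, so that

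$$\frac1\nu\le\lambda T\le\frac1{60\sqrt{\rho\alpha}} .$$

Together with (7), this gives (4) and $T\le K/60$. By Theorem 2, there is no stall outside an event of probability $\delta+\mu$.

For $k\le K-T$, let $R^k=\max_{k<l\le k+T}\|x^l-\mathbf 1\otimes\bar x^k\|_{\rm av}$. Lemma 2 and (8) give

$$R^k\le\frac{6\alpha}\nu+\lambda\sum_{j=k}^{k+T-1}\big(\|\nabla F(y^j)\|+4\alpha\big),\qquad\text{so}\qquad\sum_kR^k\le15K\lambda T\alpha .$$

Thus $R^k>r$ for at most $90K\rho\alpha(\lambda T)^2\le K/40$ values of $k$. At every other $k\le K-T$, the absence of a stall forces $\nabla^2F(\bar x^k)\succeq-\gamma I$.

Replacing $\bar x^k$ by $x_i^k$ changes the Hessian by at most $6\rho\alpha/\nu\le6\sqrt{\rho\alpha}$. The discarded iterations make up a fraction at most $\frac1{20}+\frac1{40}+\frac1{60}<\frac1{10}$. ∎

**Remark 3.** Definition 2 concerns a linear function of the noise. For correlated Gaussian mechanisms such as those in [8, 9, 11], checking it is a variance computation. No additional perturbation or saddle detection is needed.

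## 5. Privacy Analysis

Theorem 3 leaves a design problem: how accurate can a private noise be? We give a construction and then a matching lower bound.

### 5.1 An autoregressive noise

The gradient of one sample changes slowly along a run, so a slowly changing noise can mask it. Let $\Sigma$ be a positive definite $m\times m$ matrix normalized by $\mathbf 1^T\Sigma\mathbf 1=m^2$. Put

$$M=\frac1{\max_i(\Sigma^{-1})_{ii}},\qquad\kappa=\max_i\Sigma_{ii}\ge1,\qquad\tilde d=d+\log\frac{6mK}\delta .$$

With independent $\Xi^k\sim\mathcal N(0,\sigma^2\Sigma\otimes I_d)$, define

$$N^0=\Xi^0,\quad N^k=qN^{k-1}+\sqrt{1-q^2}\,\Xi^k,\qquad q=1-\frac{\lambda\nu\alpha}G,\quad\sigma=\frac\alpha{4\sqrt{\tilde d}}.\tag{9}$$

This is a full-batch form of the idea of privatizing gradient differences [13, 14, 18].

**Theorem 4.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$, and $\alpha\le\min\{G,\nu B/G,(\rho B^2)^{1/3}\}$. Choose*

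$$\lambda\nu\le\frac{\min\{\alpha/G,\sqrt{\rho\alpha}/\nu\}}{2\kappa(1+\Theta)^2},\qquad K=\Big\lceil\frac B{\lambda\alpha^2}\Big\rceil.\tag{10}$$

*Then (7) holds, and the noise (9) is $\alpha$-accurate with probability at least $1-\delta/2$. It is $(\epsilon,\delta)$-private if*

$$Mn^2\epsilon^2\ge C\,\frac{\tilde d\,G\nu B}{\alpha^3}\log\frac2\delta.\tag{11}$$

Proof: Condition (7) is immediate. Also $B/(\lambda\alpha^2)\ge\nu B/\alpha^2\ge1$, so $\lambda K\le2B/\alpha^2$. By Lemma 3(a) in the Appendix, with probability at least $1-\delta/2$ we have, for all indices,

$$\|\bar N^k\|\le\frac\alpha2,\qquad\|N_i^k\|\le\frac{\alpha\sqrt\kappa}2,\qquad\|N_i^k-N_i^{k-1}\|\le\alpha\sqrt{\kappa(1-q)}.\tag{12}$$

*Accuracy.* Under (12), unrolling the recursion for $z$ gives $\nu\|\bar z^k\|\le\alpha/2$ and $\nu\|z_i^k-\bar z^k\|\le\lambda\nu\Theta\alpha\sqrt\kappa/2\le\alpha/2$.

*Size of the increments.* Still under (12), let $s_k=\|x^{k+1}-x^k\|_{\max}$ and $E=(\sum_{k<K}s_k^2)^{1/2}$. By Lemma 2, $\|\bar x^{k+1}-\bar x^k\|\le\lambda(\|\nabla F(y^k)\|+4\alpha)$. With $Y^{-1}=0$, formula (2) gives

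$$x^{k+1}-x^k=\mathbf 1\otimes(\bar x^{k+1}-\bar x^k)-\lambda\sum_{t=1}^{k+1}(W^t-J)(Y^{k+1-t}-Y^{k-t}).$$

Here $\|Y^0\|_{\max}\le2G\sqrt\kappa$, and $\|Y^l-Y^{l-1}\|_{\max}\le\nu s_{l-1}+\alpha\sqrt{\kappa(1-q)}$ for $l\ge1$. Young's convolution inequality yields

$$E\le C\lambda\alpha\sqrt K+\lambda\Theta\Big(2G\sqrt\kappa+\nu E+\alpha\sqrt{\kappa(1-q)K}\Big).$$

By (10), $\lambda\nu\Theta\le\frac12$ and $\Theta^2\kappa(1-q)\le1$. Moreover, $\alpha^2K\ge B/\lambda\ge\alpha G/(\lambda\nu)\ge\kappa\Theta^2G^2$. Hence $E\le C\lambda\alpha\sqrt K$.

*Privacy loss.* Let $D'$ replace the loss $\ell$ of agent $i$ in $D$ by $\ell'$, and put $\Delta^k=\frac1n(\nabla\ell-\nabla\ell')(x_i^k)$. The earlier noisy gradients determine $x^k$. Given them, $Y^k$ for $k\ge1$ is Gaussian with mean $g^k+q(Y^{k-1}-g^{k-1})$ and covariance $(1-q^2)\sigma^2\Sigma\otimes I_d$.

Under $D$, the log-likelihood ratio of $D$ against $D'$ is therefore $Z+V/2$. Here $Z$ is a sum of conditionally centered Gaussian increments with total conditional variance

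$$V=\frac{(\Sigma^{-1})_{ii}}{\sigma^2}\Big(\|\Delta^0\|^2+\sum_{k=1}^{K-1}\frac{\|\Delta^k-q\Delta^{k-1}\|^2}{1-q^2}\Big).$$

We have $\|\Delta^k\|\le2G/n$ and $\|\Delta^k-q\Delta^{k-1}\|\le\frac{2\nu}n(s_{k-1}+\lambda\alpha)$. Also $1-q^2\ge\lambda\nu\alpha/G$. Under (12), these bounds give

$$V\le\frac{C(G^2+G\nu\alpha\lambda K)}{M\sigma^2n^2}\le\frac{C\tilde d\,G\nu B}{Mn^2\alpha^3}\le V_0:=\frac{\epsilon^2}{8\log(2/\delta)},$$

where the last step uses (11).

Since $\mathbb E\,e^{tZ-t^2V/2}=1$ for every $t$, choosing $t=\epsilon/(2V_0)$ gives

$${\rm Prob}(Z>\epsilon/2,\ V\le V_0)\le e^{-\epsilon^2/(8V_0)}=\delta/2 .$$

As $V_0\le\epsilon$, the log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$. Lemma 3(b) completes the proof. ∎

**Remark 4.** Take equality in (10). Theorems 3 and 4 then give second-order stationary points in polynomially many iterations, with

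$$\alpha=\tilde O\Big((G\nu B)^{1/3}\Big(\frac{\sqrt d}{\sqrt M\,n\epsilon}\Big)^{2/3}\Big).$$

If the agents generate their noises independently, then $\Sigma=mI$ and $M=m$. Following [11], neighbors can also share a secret seed and add the resulting noise with opposite signs. This realizes $\Sigma=mI+m^2(I-W)/(1-\eta)$. Since $\Sigma\succeq mJ+m^2(I-J)$, we get $M\ge m^2/2$, which gives the trusted-curator rate of [15] for $mn$ samples. In this second case the eavesdropper must not know the seeds.

### 5.2 Optimality among all noise laws

We again use an auxiliary data set, this time with a random loss of large width. The distinguishing test is a correlation statistic, as in tracing attacks [20].

**Theorem 5.** *Let $d\ge2$, $G^2\le\nu B$, $\nu^2\le\rho G$, $\alpha\le cG$, $0<\epsilon\le1$, and $\delta\le\epsilon/10$. Assume (7). If an $(\epsilon,\delta)$-private noise is $\alpha$-accurate with probability at least $0.9$, then*

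$$m^2n^2\epsilon^2\ge c\,\frac{d\,G\nu B}{\alpha^3}.$$

Proof: *Construction.* Put

$$\omega=\frac G\nu,\qquad\zeta=100\alpha,\qquad P=\Big\lfloor\frac B{4\zeta\omega}\Big\rfloor,\qquad A=\frac{C_2\alpha}{\sqrt{dP}},\qquad p=\min\{\lfloor1/\epsilon\rfloor,mn\},$$

where $C_2$ is a large absolute constant. We choose the constant in $\alpha\le cG$ after $C_2$. Since $P\ge\lfloor G/(400\alpha)\rfloor$, this makes $P$ as large as needed.

Let $\psi$ be smooth, with $\psi(t)=t$ for $t\le P+1$, $\psi$ constant for $t\ge P+2$, $0\le\psi'\le1$, and $|\psi''|,|\psi'''|\le C$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function, supported in $[-0.4,0.4]$ and equal to one on $[-0.3,0.3]$. Draw independent uniform unit vectors $u_j\perp e_1$ and independent uniform phases $\phi_j$. Define

$$\ell_0(\theta)=-\zeta\omega\,\psi\Big(\frac{\theta_1}\omega\Big),\qquad h(\theta)=A\omega\sum_{j=1}^P\chi\Big(\frac{\theta_1}\omega-j\Big)\sin\Big(\frac{\langle u_j,\theta\rangle}\omega+\phi_j\Big).$$

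The derivatives of $h$ of order $l\le3$ are at most $CA\omega^{1-l}$. For large $P$ we have $A\le\alpha$ and $\|\nabla h\|\le\alpha$.

Suppose that $mnA/p\le c_1G$ for a small absolute constant $c_1$. Since $G\omega\le B$ and $G/\omega^2\le\rho$, both $\ell_0$ and $\ell_0+(mn/p)h$ belong to $\mathcal C$. Let all losses in $D_0$ equal $\ell_0$. Obtain $D_1$ by adding $(mn/p)h$ to $p$ of them. We show that these data sets can be distinguished.

*The trajectory.* Fix an $\alpha$-accurate noise sequence and either data set. By Lemma 2,

$$\|y^{k+1}-y^k-\lambda\zeta e_1\|\le2\lambda\alpha=0.02\,\lambda\zeta$$

as long as all agents have first coordinate at most $(P+1)\omega$. For small $c$, each step of $y$ and all distances among $x_i^k,\bar x^k,y^k$ are at most $\omega/1000$.

For $1\le j\le P$, let $k_j$ be the first $k$ with $\langle e_1,\bar x^k\rangle\ge(j-\frac12)\omega$. Let $L=\lceil\omega/(2\lambda\zeta)\rceil$. The preceding bounds give $k_P+L\le B/(\lambda\zeta^2)\le K$, together with the following facts:

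- Up to time $k_j$, no agent has met the support of a term of $h$ with index $j$ or larger.
- During the window $[k_j,k_j+L)$, the agents meet only the $j$th term. In the second half of the window, they all lie where its cutoff equals one.
- During this window, $|\langle u_j,x_i^k-\bar x^{k_j}\rangle|\le\omega/10$ for all $i$.

*The test.* Let $I_j$ be the indicator of $\cos(\langle u_j,\bar x^{k_j}\rangle/\omega+\phi_j)\ge\frac12$, and set

$$S=\frac1{\lambda L}\sum_{j=1}^PI_j\,\langle u_j,\bar x^{k_j}-\bar x^{k_j+L}\rangle .$$

Put $S=0$ if a required time does not occur by iteration $K$. Given the $(u_j,\phi_j)$, this is a function of the eavesdropper's view.

For our fixed noise, $S=\sum_jI_j\langle u_j,b_j\rangle+S'$. Here $b_j$ is the average of $\bar N^k$ over the $j$th window, and $S'$ is the contribution of the gradients. On $D_0$ we have $S'=0$, because $u_j\perp e_1$. On $D_1$, the cosine is at least $0.4$ at all agents throughout any window with $I_j=1$. The facts above then give $S'\ge\frac A{10}\sum_jI_j$.

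The identity $\lambda\bar N^k=(1-\lambda\nu)\bar z^k-\bar z^{k+1}$ gives $\|b_j\|\le\alpha+2\alpha/(\lambda\nu L)\le2\alpha$. By the first fact, $k_j$, $\bar x^{k_j}$, and $b_j$ are determined by $(u_l,\phi_l)_{l<j}$. Given these variables, $I_j$ is Bernoulli$(1/3)$ and independent of $u_j$, because $\phi_j$ is uniform. Thus $\sum_jI_j\langle u_j,b_j\rangle$ is a sum of martingale differences, with variance at most

$$\frac{4\alpha^2P}{d-1}\le\frac{8A^2P^2}{C_2^2}.$$

For large $C_2$, its absolute value is below $AP/80$ with probability at least $0.99$. For large $P$, also $\sum_jI_j\ge P/4$ with probability at least $0.99$.

Now average over the noise. The event $S>AP/80$ has probability at most $0.11$ on $D_0$ and at least $0.88$ on $D_1$. Lemma 3(c), applied conditionally on the $(u_j,\phi_j)$, would give $0.88\le e(0.11+0.1)$. This is false.

Hence $mnA/p>c_1G$. Since $A\le\alpha\le cG$, this excludes $p=mn$, so $p\ge1/(2\epsilon)$. It follows that $(mn\epsilon)^2\ge cG^2dP/\alpha^2\ge c\,dG\nu B/\alpha^3$. ∎

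**Remark 5.** In this parameter range, Theorem 5 matches (11) with $M\ge m^2/2$, up to logarithms. Thus no tree, matrix-factorization, or non-Gaussian noise improves on (9) in the sense of Definition 2. The horizon in (7) has the necessary order, since on $D_0$ the gradient norm remains $100\alpha$ for $cB/(\lambda\alpha^2)$ iterations. The theorem concerns noise design for Algorithm 1. It is not a lower bound for arbitrary private algorithms.

## 6. Examples

Throughout this section $m=d=1$. All losses equal a function in $\mathcal C$ that coincides with $-\gamma\theta^2/2$ on $[-r,r]$. Inside this interval, the run obeys

$$x^{k+1}=ax^k-\lambda N^k,\qquad a=1+\lambda\gamma .$$

### 6.1 Sharpness of the escape bound

**Theorem 6.** *Let $K=T$, $\epsilon>0$, $\delta\in[0,1)$, and $n\ge16G\lambda T^2/(r\epsilon)$. Some $(\epsilon,\delta)$-private noise stalls at $k=0$ with probability at least*

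$$\delta+\frac{1-\delta}4\min\{1,e^{\epsilon/2-\lambda\gamma T}\}.$$

Proof: Start with independent Laplace variables of scale $4GT/(n\epsilon)$. Each gradient has sensitivity $2G/n$, so this noise is $(\epsilon/2,0)$-private by composition [19]. By Markov's inequality, the symmetric convex event $\mathcal B=\{\lambda\sum_l|N^l|\le r/2\}$ has probability at least $\frac12$.

Put $u^k=\lambda\sum_{l=k}^{T-1}a^{k-1-l}N^l$. The linear recursion has the solution $x^k=u^k-a^ku^0$, and $|u^k|\le r/2$ on $\mathcal B$. The run therefore stalls on

$$\mathcal A=\mathcal B\cap\{|u^0|\le a^{-T}r/2\}.$$

Given $\mathcal B$, the variable $u^0$ has an even log-concave density on $[-r/2,r/2]$, by Lemma 3(d). This density is nonincreasing in $|u^0|$, so ${\rm Prob}(\mathcal A)\ge\frac12a^{-T}\ge\frac12e^{-\lambda\gamma T}$.

Multiply the noise density by $e^{\epsilon/2}$ on $\mathcal A$ and renormalize. The ratio of the new density to the old one varies by a factor of $e^{\epsilon/2}$, so the new noise is $(\epsilon,0)$-private. It gives $\mathcal A$ probability at least $\frac14\min\{1,e^{\epsilon/2-\lambda\gamma T}\}$.

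Finally, replace this noise by zero with probability $\delta$. The mixture is $(\epsilon,\delta)$-private, and zero noise stalls. ∎

The term $\delta$ in Theorem 2 is therefore unavoidable. Moreover, for $\mu<(1-\delta)/4$, a failure probability of $\delta+\mu$ requires

$$\lambda\gamma T\ge\frac\epsilon2+\log\frac{1-\delta}{4\mu}.$$

### 6.2 Necessity of the hypotheses

Let $\Xi^k$ be independent $\mathcal N(0,\sigma^2)$ variables, with $\Xi^{-1}=0$.

First take $N^k=\Xi^k-a\Xi^{k-1}$. Given the past noise, every iteration is a Gaussian mechanism with variance $\sigma^2$. Nevertheless, $x^{k+1}=-\lambda\Xi^k$ until the run leaves $[-r,r]$. It stays there for all $K$ iterations with probability at least $1-2Ke^{-r^2/(2\lambda^2\sigma^2)}$. So a separate guarantee for each iteration, of the kind given in [1] for independent noise, cannot replace (3) when the noise is correlated.

Next take $N^k=2\gamma x^k+\Xi^k$, which violates Assumption 3. The eavesdropper knows $x^k$, so this perturbation is exactly as private as $\Xi^k$. The recursion becomes $x^{k+1}=(1-\lambda\gamma)x^k-\lambda\Xi^k$, and the maximum attracts the run.

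## 7. Conclusions

This paper has shown that saddle avoidance in noisy decentralized gradient descent follows from differential privacy of the messages. The implication holds for every data-independent noise that is private over the class of smooth losses, and its dependence on the privacy parameters is optimal. The noise can therefore be designed for privacy and accuracy alone. An autoregressive design is optimal up to logarithms and attains the trusted-curator second-order rate without a server. Our argument uses privacy for nonconvex auxiliary losses, and it remains open which smaller classes of losses force the same conclusion.

## Appendix A

We collect the standard facts used above.

**Lemma 3.**

(a) *If $u\sim\mathcal N(0,vI_d)$ and $t>0$, then ${\rm Prob}(\|u\|>2\sqrt{vt})\le e^{d-t}$.* This follows from $\mathbb E\,e^{\|u\|^2/(4v)}=2^{d/2}$.

(b) [19] *If the log-likelihood ratio of $Y_D$ against $Y_{D'}$ exceeds $\epsilon$ with probability at most $\delta$ under $D$, then (3) holds for that pair.*

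(c) [19] *Under (3), data sets that differ in $p$ losses satisfy ${\rm Prob}(Y_D\in S)\le e^{p\epsilon}\big({\rm Prob}(Y_{D'}\in S)+p\delta\big)$.*

(d) [21] *A nonzero linear functional of a random vector with a log-concave density has a log-concave density.*
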